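# Order-Optimal Sequence Acceleration of Nonlinear ADMM, and the Limits of Its Parameter Insensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the alternating direction method of multipliers (ADMM) can be accelerated on a sum of two convex functions, when its penalty parameter $\beta$ is frozen and its iteration is a black box. We give an extrapolation scheme that stores a fixed number of vectors and knows no problem constants. If a primal–dual solution exists and either function is smooth or strongly convex, the norm of the fixed-point residual decays like $O(1/k^2)$. For general nonexpansive maps, $O(1/k)$ is best possible. If one function is $m$-strongly convex and one is $\ell$-smooth, with $\kappa=\ell/m\ge1$, the scheme needs $O(\sqrt\kappa\log\epsilon^{-1})$ iterations for every $\beta\in[m,\ell]$. Outside this interval it needs $O(\sqrt\gamma\log\epsilon^{-1})$, where $\gamma=\max\{\beta/m,\ell/\beta\}$, and the loss is unavoidable even for projection onto a simplex. For a smooth, strongly convex objective under linear equality constraints, the $\sqrt\kappa$ bound holds for all $\beta>0$, up to an additive $O(\log\gamma)$. Apart from this additive term, these dimension-free bounds are optimal up to absolute constants among deterministic black-box methods. This answers a question of Zhang and White.

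## 1. Introduction

Let $f$ and $g$ be closed, proper, convex functions on a real Hilbert space. We wish to solve the consensus problem
$$
\text{minimize }\ f(x)+g(z)\quad\text{subject to }\ x=z, \tag{1}
$$
given solvers for the two subproblems
$$
\min_x\ f(x)+\tfrac\beta2\|x-v\|^2,\qquad \min_z\ g(z)+\tfrac\beta2\|z-v\|^2 \tag{2}
$$
at a single value of $\beta>0$. Changing this value is often expensive, because the solvers rely on a matrix factorization.

The usual two-block problem, with objective $f_0(x)+g_0(z)$ and constraint $Ax+Bz=c$, takes the form (1) with
$$
f(w)=\min\{f_0(x):Ax=w\},\qquad g(w)=\min\{g_0(z):c-Bz=w\},
$$
whenever these functions are closed and proper. We say that (1) is *linearly constrained* if $g$ is an affine function restricted to a closed affine subspace. If $f$ is also quadratic, the optimality conditions form a linear saddle-point system.

An iteration of ADMM solves each subproblem in (2) once. If $f$ is $m$-strongly convex and $\ell$-smooth, ADMM reaches accuracy $\epsilon$ in $O(\gamma\log\epsilon^{-1})$ iterations [8], where
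$$
\kappa=\ell/m,\qquad \gamma=\max\{\beta/m,\ \ell/\beta\}\ \ge\sqrt\kappa .
$$
Missing the best parameter $\sqrt{m\ell}$ by some factor multiplies this bound by the same factor.

Zhang and White [23] found that GMRES removes most of this sensitivity for linear saddle-point systems. They proved a bound of order $\sqrt\kappa$ for $\beta\notin[m,\ell]$. For $\beta\in[m,\ell]$ they proved order $\kappa^{2/3}$ under a normality assumption, and observed order $\sqrt\kappa$ in experiments. They asked whether a nonlinear counterpart of GMRES could do the same for nonlinear problems. Their analysis, which rests on eigenvalues and polynomials, does not apply there.

### 1.1. Main results

We answer this question with one extrapolation scheme, Algorithm 1. It sees only the output of the ADMM iteration, stores $O(1)$ vectors, and is given none of $m$, $\ell$ and $\beta$.

Let $m\ge0$ be a strong convexity constant of either function. Let $\ell\in(0,\infty]$ be a smoothness constant of either function, not necessarily the same one. The values $m=0$ and $\ell=\infty$ impose no condition. Define
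$$
\nu_0=\min\{\ell/\beta,\ \beta/m\},\qquad \nu=\max\{1,\nu_0\}. \tag{3}
$$
Theorems 7–9 give the following guarantees, from any starting point.

| Assumptions | Guarantee |
|---|---|
| $m>0$ or $\ell<\infty$; a primal–dual solution exists | residual $O(\min\{1/k,\ \nu/k^2\})$ times the initial distance |
| $0<m\le\beta\le\ell<\infty$ | $O(\sqrt\kappa\log\epsilon^{-1})$ iterations |
| $0<m\le\ell<\infty$ and $\beta\notin[m,\ell]$ | $O(\sqrt\gamma\log\epsilon^{-1})$ iterations |
| $f$ smooth and strongly convex; linear constraints; any $\beta$ | $O(\sqrt\kappa\log\epsilon^{-1}+\log\gamma)$ iterations |

Theorem 11 matches each row with a lower bound for deterministic black-box methods, apart from the additive logarithm.

The two regimes of [23] therefore behave differently on nonlinear problems. For intermediate $\beta$, insensitivity extends to every convex $g$, with the exponent $1/2$ and no normality assumption. For extremal $\beta$, it extends to nonlinear objectives under equality constraints, but fails under inequality constraints.

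The mechanism is Lemma 12. The ADMM residual $r$ is generally not a gradient, but it satisfies the subgradient inequality up to an error $\nu\|r\|^2$. This error is harmless for implicit steps of length at least $4\nu$, so momentum can be applied to such steps. The resulting cost per digit is $\sqrt{\nu\gamma}$. Since
$$
\nu_0\,\gamma=\kappa\qquad\text{for every }\beta,
$$
mistuning within $[m,\ell]$ worsens the conditioning by the same factor by which it brings the residual closer to a gradient.

These are complexity results. The absolute constants are large, and we make no claim about numerical performance.

### 1.2. Related ideas

The closest works are [23] and its companion [24], which treat quadratic problems and leave the nonlinear case open. For nonlinear problems, tight linear rates with tuned parameters are known [3, 8]. Safeguarded Anderson acceleration converges globally [7], but we know of no improved global rate for it.

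The standard black-box guarantee is the $O(1/k)$ residual of Halpern's iteration [6, 11, 13]. It is optimal for general nonexpansive maps [17]; see [5] for a minimax result of this type for linearized ADMM. Theorem 7 improves on it when one term is smooth or strongly convex.

Earlier momentum schemes for the fixed ADMM iteration need more structure. Patrinos, Stella and Bemporad [18] take a quadratic term and $\beta>\ell$, which makes their Douglas–Rachford envelope convex. The accelerated rate of Goldstein et al. [9] requires two strongly convex terms, one of them quadratic. Methods that may choose their proximal step sizes, or evaluate gradients, attain accelerated rates more generally [4, 12, 21]. Neither is allowed here.

We borrow several tools:

- The potential in Lemma 12 is a modification of the envelope in [18].
- Definition 4 is a relative-error test in the style of Solodov and Svaiter [20].
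- The momentum loop is the accelerated proximal point method [10, 14].
- The accumulation of anchors in Section 5.2 is due, for gradient methods, to Allen-Zhu [1] and to Lan, Ouyang and Zhang [12].
- The quadratic chains in Section 7 are classical [16, 22], and [24] has a lower bound of order $\sqrt\kappa$ for GMRES.

### 1.3. Definitions & Notation

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $0<\epsilon\le\frac12$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We write $h^*$ for the conjugate of $h$, $\iota_C$ for the indicator of a set $C$, and
$$
\rho(t)=\frac{\sqrt t-1}{\sqrt t+1}.
$$
Dividing $f$, $g$, $m$ and $\ell$ by $\beta$ changes neither the iteration nor $\kappa,\gamma,\nu_0,\nu$. **All proofs therefore take $\beta=1$.**

We use standard convex analysis [2], together with Moreau's theorem [15]: a map is the proximal map of a closed proper convex function if and only if it is nonexpansive and is the gradient of a convex function.

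## 2. Application of ADMM to the Nonlinear Problem

Define the nonexpansive maps $R_h=2\operatorname{prox}_{h/\beta}-I$, and set
$$
T=R_fR_g,\qquad r(u)=u-T(u).
$$
In the variable $u=z+y/\beta$, where $y$ is the multiplier, ADMM is the iteration $u\mapsto u-\frac12r(u)$. One *evaluation* of $T$ thus costs one ADMM iteration. With $\beta=1$, it computes
$$
z=\operatorname{prox}_g(u),\quad q=u-z,\qquad x=\operatorname{prox}_f(z-q),\quad p=z-q-x. \tag{4}
$$
Here $q\in\partial g(z)$, $p\in\partial f(x)$, $T(u)=x-p$, and
$$
d:=\tfrac12r(u)=z-x=p+q. \tag{5}
$$
The residual therefore measures both primal and dual infeasibility. Its zeros correspond to the primal–dual solutions of (1).

**Definition 1** (Residual convergence). A method started at $u^{(0)}$ achieves *$\epsilon$ residual convergence* when it finds $u$ with $\|r(u)\|\le\epsilon\|r(u^{(0)})\|$.

### 2.1. Basic Properties of the Residual

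Since $T$ is nonexpansive, $r$ is monotone and $2$-Lipschitz.

**Lemma 2.** *If $0<m\le\ell<\infty$, then $T$ has a unique fixed point $u^\star$, and $\|u-u^\star\|\le4\gamma\|r(u)\|$ for all $u$.*

*Proof.* Strong convexity gives a minimizer of $f+g$, and smoothness gives the subdifferential sum rule. Hence a fixed point $u^\star$ exists. Let tildes denote differences between the quantities (4) at $u$ and at $u^\star$. Since $x+p=z-q$,
$$
\langle\tilde p,\tilde x\rangle+\langle\tilde q,\tilde z\rangle
=\tfrac14\big(\|\tilde u\|^2-\|\tilde u-2d\|^2\big)=\langle d,\tilde u\rangle-\|d\|^2 .
$$
Both terms on the left are nonnegative. Their sum is at least $m\|a\|^2$ for some $a\in\{\tilde x,\tilde z\}$, and at least $\|b\|^2/\ell$ for some $b\in\{\tilde p,\tilde q\}$. By (5), $\|\tilde u\|\le\|a\|+\|b\|+2\|d\|$. Cauchy–Schwarz gives
$$
\|\tilde u\|^2\le\Big(\frac2m+2\ell+4\Big)\Big(\frac m2\|a\|^2+\frac{\|b\|^2}{2\ell}+\|d\|^2\Big)\le8\gamma\langle d,\tilde u\rangle .
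$$
This proves the bound, and uniqueness follows. ∎

**Definition 3.** An *anchored residual of weight* $\sigma\ge0$ is a map $F(u)=r(u)+\sigma(u-\bar u)$, for some vector $\bar u$.

Such a map is $\sigma$-strongly monotone, and $I-F/(1+\sigma)$ is $(1+\sigma)^{-1}$-Lipschitz. In particular, $F$ has a unique zero when $\sigma>0$. Adding a term $\sigma'(u-v)$ gives an anchored residual of weight $\sigma+\sigma'$, which is again described by a single vector.

### 2.2. Accelerating Convergence using Long Steps

The implicit step $u=v-\lambda F(u)$ satisfies $\langle F(u),v-u\rangle=\lambda\|F(u)\|^2$. We need only a relaxed form of this identity, which one evaluation can check.

**Definition 4.** A point $u$ is a *$\lambda$-step for $F$ from $v$* if
$$
\langle F(u),v-u\rangle\ge\tfrac\lambda2\|F(u)\|^2. \tag{6}
$$

**Lemma 5.** *Let $F$ be an anchored residual and let $\lambda>0$.*

*(a) If $F(w)=0$ and $u$ is a $\lambda$-step from $v$, then $\|F(u)\|\le2\|v-w\|/\lambda$.*

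*(b) Let $w$ be the zero of $G=F+\lambda^{-1}(\,\cdot-v)$. If $\|G(u)\|\le\|v-w\|/(2\lambda)$, then $u$ is a $\lambda$-step for $F$ from $v$.*

*Proof.* For (a), monotonicity gives $\langle F(u),v-u\rangle\le\langle F(u),v-w\rangle$. For (b), strong monotonicity gives $\|u-w\|\le\lambda\|G(u)\|\le\frac12\|v-w\|$. Hence $\|u-v\|\ge\frac12\|v-w\|\ge\lambda\|G(u)\|$. Squaring and expanding yields (6). ∎

Halpern's iteration produces a $\lambda$-step in $O(\lambda)$ evaluations. We include the known proof [6, 13].

**Lemma 6.** *Let $F$ have weight $\sigma$. Set $u_0=v$ and*
$$
u_{j+1}=\frac{1}{j+2}\,v+\frac{j+1}{j+2}\Big(u_j-\frac{F(u_j)}{1+\sigma}\Big).
$$
*Then $u_j$ is a $\lambda$-step for $F$ from $v$ whenever $j\ge(1+\sigma)\lambda$.*

*Proof.* Put $b_j=F(u_j)/(1+\sigma)$ and $w_j=v-u_j$. Nonexpansiveness gives
$$
\|b_{j+1}-b_j\|^2\le2\langle b_{j+1}-b_j,\ w_j-w_{j+1}\rangle ,
$$
and the recursion gives
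$$
w_j-w_{j+1}=\frac{w_{j+1}}{j+1}-b_j=\frac{w_j-(j+1)b_j}{j+2}.
$$
Pair the first expression with $b_{j+1}$ and the second with $b_j$. For $c_j=2\langle b_j,w_j\rangle-j\|b_j\|^2$, the inequality becomes $c_{j+1}/(j+1)\ge c_j/(j+2)$. Since $c_0=0$, every $c_j$ is nonnegative. ∎

Section 5 constructs a faster routine $\mathrm{Step}(v,\Lambda)$. For any power of two $\Lambda\ge1$, it returns a $\Lambda$-step for $r$ from $v$.

**Algorithm 1.** Evaluate $r(u^{(0)})$. Then run the following two processes, letting them take turns to evaluate $T$. At any time, report the evaluated point with the smallest residual.

- **Process A.** For $\Lambda=1,2,4,\dots$, compute $\mathrm{Step}(u^{(0)},\Lambda)$.
- **Process B.** Start with $v=u^{(0)}$ and $\Lambda=1$. Repeatedly compute $u=\mathrm{Step}(v,\Lambda)$. If $\|r(u)\|\le\frac12\|r(v)\|$, replace $v$ by $u$. Otherwise double $\Lambda$.

Every query will lie in $u^{(0)}$ plus the span of the earlier residuals. This is the search space of GMRES and of Anderson acceleration.

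## 3. Convergence Analysis for Accelerated ADMM

The first result does not need smoothness and strong convexity to be present together. It includes the case $\nu=\infty$, where it reduces to Halpern's rate.

**Theorem 7** (Smooth or strongly convex). *Suppose that $T$ has a fixed point. After $k\ge1$ evaluations, Algorithm 1 reports a point $u$ with*
$$
\|r(u)\|=O\Big(\min\Big\{\frac1k,\frac{\nu}{k^2}\Big\}\Big)\operatorname{dist}(u^{(0)},\operatorname{Fix}T).
$$
*Suppose in addition that, for some $\Gamma\ge1$,*
$$
\operatorname{dist}(u,\operatorname{Fix}T)\le\Gamma\|r(u)\|\quad\text{whenever }\|r(u)\|\le\|r(u^{(0)})\|. \tag{7}
$$
*Then it achieves $\epsilon$ residual convergence in $O(\min\{\Gamma,\sqrt{\nu\Gamma}\}\log\epsilon^{-1})$ evaluations.*

For solvable piecewise linear-quadratic problems in finite dimension, such as the lasso, (7) holds once the initial residual is small enough [19].

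**Theorem 8** (Smooth and strongly convex). *Let $0<m\le\ell<\infty$. For every $\beta>0$, Algorithm 1 achieves $\epsilon$ residual convergence in*
$$
O\big(\sqrt{\max\{\kappa,\gamma\}}\,\log\epsilon^{-1}\big)
$$
*evaluations. For $m\le\beta\le\ell$, this is $O(\sqrt\kappa\log\epsilon^{-1})$.*

Under linear constraints, the same algorithm also tolerates extremal values of $\beta$.

**Theorem 9** (Linear constraints). *Let (1) be linearly constrained, and let $f$ be $m$-strongly convex and $\ell$-smooth, with $0<m\le\ell<\infty$. For every $\beta>0$, Algorithm 1 achieves $\epsilon$ residual convergence in $O(\sqrt\kappa\log\epsilon^{-1}+\log\gamma)$ evaluations.*

The rate observed in [23] follows as a by-product.

**Corollary 10.** *In Theorem 9, let $f$ be quadratic, and let $L$ be the linear part of $T$. There is a polynomial $\pi$ of degree $O(\sqrt\kappa)$ with $\pi(1)=1$ and $\|\pi(L)\|\le\frac12$. Hence GMRES applied to $r(u)=0$ achieves $\epsilon$ residual convergence in $O(\sqrt\kappa\log\epsilon^{-1})$ iterations, for every $\beta>0$.*

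For the converse, a *black-box method* is any deterministic procedure that evaluates $T$ at $k$ adaptively chosen points and then outputs a point $\hat u$. It may know $m$, $\ell$ and $\beta$, and its memory and queries are unrestricted. It sees only the values of $T$, and not the intermediate quantities in (4).

**Theorem 11** (Lower bounds). *Let the space be infinite-dimensional. Fix $\beta>0$, $k\ge1$, and a black-box method started at $u^{(0)}=0$. There are problems of the following kinds, each with a unique fixed point $u^\star\ne0$.*

*(a) Given $0<m<\ell<\infty$: a linearly constrained problem, with $f$ quadratic, $m$-strongly convex and $\ell$-smooth, on which $\|\hat u-u^\star\|\ge\rho(\kappa)^k\|u^\star\|$.*

*(b) Given $0<m\le\ell<\infty$ and $1<t<\gamma$: a problem with $f(x)=\frac\mu2\|x-x_0\|^2$, where $\mu\in\{m,\ell\}$, and with $g$ the indicator of a simplex, on which $\|\hat u-u^\star\|\ge\rho(t)^k\|u^\star\|$.*

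*(c) Given $0<\ell<\infty$ and $m=0$: a problem with $\ell$-smooth $f$ on which $\|r(\hat u)\|=\Omega(\min\{1/k,\nu/k^2\})\|u^\star\|$. The same holds for $m$-strongly convex $f$, given $m>0$ and $\ell=\infty$.*

Parts (a) and (b) also bound residual convergence. Both problem classes are invariant under translation, so a method that achieves $\epsilon$ residual convergence in $k$ evaluations can be restarted $n$ times. By Lemma 2, it then reaches $\|\hat u-u^\star\|\le8\gamma\epsilon^n\|u^\star\|$. Letting $n\to\infty$ and $t\to\gamma$ gives $\epsilon\ge\rho(\kappa)^k$ and $\epsilon\ge\rho(\gamma)^k$, respectively. Thus $k=\Omega(\sqrt\kappa\log\epsilon^{-1})$ in (a) when $\kappa\ge2$, and $k=\Omega(\sqrt\gamma\log\epsilon^{-1})$ in (b) when $\gamma\ge2$.

Section 4 establishes the approximate subgradient inequality, and Section 5 uses it to construct long steps. The upper bounds are proved in Section 6 and the lower bounds in Section 7.

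## 4. Approximate Convexity of the Iteration Map

In the linear case, the eigenvalues of the iteration move onto the real axis as $\beta$ leaves $\sqrt{m\ell}$ [23]. The following is a nonlinear counterpart of that observation.

**Lemma 12.** *Let $\nu<\infty$, and let $F$ be an anchored residual. There is a real-valued function $\psi$ such that*
$$
\psi(u')\ge\psi(u)+\langle F(u),u'-u\rangle-\nu\|F(u)\|^2\qquad\text{for all }u,u'. \tag{8}
$$

The algorithm never evaluates $\psi$. We do not claim that $\psi$ is convex, but it grows quadratically when the weight is small.

**Lemma 13.** *Let $F$ have weight $0<\sigma\le1/(4\nu)$ and zero $w$. Then $\psi(u)-\psi(w)\ge\frac{3\sigma}{16}\|u-w\|^2$ for all $u$.*

### 4.1. Proof of Lemma 12

By (3), one of $f,g$ is $\nu$-smooth or $\nu^{-1}$-strongly convex.

*Step 1: weight zero, with a smooth term.* Use the notation (4)–(5), and let $\Delta$ denote the value at $u'$ minus the value at $u$. Put $s=q$ if $g$ is $\nu$-smooth, and $s=-p$ otherwise. Add the subgradient inequalities for $f$ and $g$, using the strengthened form for the smooth one. For $\phi=f(x)+g(z)$, this gives
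$$
\Delta\phi\ge\langle p,\Delta x\rangle+\langle q,\Delta z\rangle+\tfrac1{2\nu}\|\Delta s\|^2 .
$$
Since $z=x+d$, $p+q=d$ and $x=u-d-q$,
$$
\langle p,\Delta x\rangle+\langle q,\Delta z\rangle
=\langle d,\Delta u-\Delta d\rangle+\big[\langle q,\Delta d\rangle-\langle d,\Delta q\rangle\big].
$$
The bracket does not change when $q$ is replaced by $q-d=-p$. In either case it equals
$$
\langle s,\Delta d\rangle-\langle d,\Delta s\rangle=\Delta\langle s,d\rangle-\langle\Delta s,d+d'\rangle .
$$
Minimizing over $\Delta s$ now yields
$$
\Delta\big(\phi-\langle s,d\rangle\big)\ge\langle d,\Delta u-\Delta d\rangle-\tfrac\nu2\|d+d'\|^2 .
$$
Define $\psi=2\phi-2\langle s,d\rangle+(2\nu+1)\|d\|^2$. The identities
$$
\Delta\|d\|^2-2\langle d,\Delta d\rangle=\|\Delta d\|^2,\qquad
2\Delta\|d\|^2-\|d+d'\|^2=\|\Delta d\|^2-4\|d\|^2
$$
show that $\Delta\psi\ge2\langle d,\Delta u\rangle-4\nu\|d\|^2$. This is (8), because $r=2d$.

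*Step 2: weight zero, with a strongly convex term.* Let $\hat f(v)=f^*(-v)$. Moreau's decomposition gives $R_{g^*}=-R_g$ and $R_{\hat f}(v)=R_f(-v)$. Hence
$$
T=R_{\hat f}R_{g^*}. \tag{9}
$$
One of $\hat f,g^*$ is $\nu$-smooth, so Step 1 applies.

*Step 3: positive weight.* We show that anchoring produces another ADMM iteration with the same $\nu$. The map
$$
P(v)=\frac1{1+\sigma}\operatorname{prox}_f(v)+\frac\sigma{1+\sigma}\cdot\frac{v+\bar u}2
$$
is a nonexpansive gradient of a convex function. So $P=\operatorname{prox}_{f'}$ for some closed proper convex $f'$. Moreover $R_{f'}=(R_f+\sigma\bar u)/(1+\sigma)$, and therefore
$$
F=(1+\sigma)(I-R_{f'}R_g).
$$
Since $\operatorname{prox}_f=\nabla(f+\frac12\|\cdot\|^2)^*$, the function $f$ is $\nu$-smooth exactly when $\operatorname{prox}_f$ is $\frac1{1+\nu}$-strongly monotone. It is $\nu^{-1}$-strongly convex exactly when $\operatorname{prox}_f$ is $\frac\nu{1+\nu}$-Lipschitz. Both properties pass to $P$, because $\frac1{1+\nu}\le\frac12\le\frac\nu{1+\nu}$.

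Steps 1 and 2 thus give a potential $\psi'$ for the pair $(f',g)$. The function $(1+\sigma)\psi'$ satisfies (8), even with $\nu/(1+\sigma)$ in place of $\nu$. ∎

### 4.2. Proof of Lemma 13

Applying (8) at $w$ shows that $w$ minimizes $\psi$. Given $u$, let $a$ be the zero of $F+\sigma(\,\cdot-u)$, so that $u-a=F(a)/\sigma$. Applying (8) at $a$ gives
$$
\psi(u)\ge\psi(a)+(\sigma^{-1}-\nu)\|F(a)\|^2\ge\psi(w)+\tfrac{3\sigma}4\|u-a\|^2 .
$$
Strong monotonicity gives $\langle u-w,a-w\rangle\ge2\|a-w\|^2$. Hence $\|a-w\|\le\frac12\|u-w\|$, and so $\|u-a\|\ge\frac12\|u-w\|$. ∎

## 5. Constructing Long Steps

We now show that $O(n)$ steps of length $\lambda\ge4\nu$ can be combined into one step of length $n^2\lambda$.

### 5.1. Momentum over short steps

**Lemma 14.** *Let $\lambda\ge4\nu$, and let $F$ have weight $0<\sigma\le1/\lambda$ and zero $w$. Starting from $s_0=u_0$, with $\theta_j=2/(j+2)$, compute*
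$$
\begin{aligned}
v_j&=(1-\theta_j)u_j+\theta_js_j,\\
u_{j+1}&=\text{any $\lambda$-step for $F$ from $v_j$},\\
s_{j+1}&=s_j-\frac{\lambda}{2\theta_j}F(u_{j+1}).
\end{aligned} \tag{10}
$$
*Then $\|u_n-w\|\le\frac18\|u_0-w\|$ for $n=\lceil37/\sqrt{\lambda\sigma}\,\rceil$.*

*Proof.* Normalize $\psi(w)=0$, so that $\psi\ge0$. Write $F^+=F(u_{j+1})$. By (8), (6) and $\nu\le\lambda/4$, every point $a$ satisfies
$$
\psi(u_{j+1})\le\psi(a)+\langle F^+,v_j-a\rangle-\tfrac\lambda4\|F^+\|^2 .
$$
Average the cases $a=u_j$ and $a=w$, with weights $1-\theta_j$ and $\theta_j$:
$$
\begin{aligned}
\psi(u_{j+1})-(1-\theta_j)\psi(u_j)&\le\theta_j\langle F^+,s_j-w\rangle-\tfrac\lambda4\|F^+\|^2\\
&=\frac{\theta_j^2}\lambda\big(\|s_j-w\|^2-\|s_{j+1}-w\|^2\big).
\end{aligned}
$$
Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$. This gives $\psi(u_n)\le4\|u_0-w\|^2/(\lambda(n+1)^2)$. By Lemma 13,
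$$
\|u_n-w\|^2\le\frac{64}{3\lambda\sigma(n+1)^2}\|u_0-w\|^2\le\frac1{64}\|u_0-w\|^2 . \qquad\blacksquare
$$

### 5.2. Accumulating anchors

Lemma 14 controls a distance, while Lemma 5(b) asks for a residual. Passing directly from one to the other would cost a logarithmic factor. We avoid this by adding anchors of geometrically increasing weight.

**Construction 1.** Let $\Lambda=2^S\lambda$, with an integer $S\ge3$, and let $\sigma_i=2^i/\Lambda$. Given $v$, put $a_0=v$ and $F_0=r+\sigma_0(\,\cdot-v)$.

1. For $i=0,\dots,S-1$, run $\lceil37/\sqrt{\lambda\sigma_i}\,\rceil$ rounds of (10) on $F_i$, starting from $a_i$. Call the result $a_{i+1}$, and set $F_{i+1}=F_i+\sigma_i(\,\cdot-a_{i+1})$.
2. Output a $\lambda$-step $u$ for $F_S$ from $a_S$.

**Proposition 15.** *Construction 1 uses $O(\sqrt{\Lambda/\lambda})$ steps of length $\lambda$. If $\lambda\ge4\nu$, its output is a $\Lambda$-step for $r$ from $v$.*

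*Proof.* The number of steps is $1+\sum_{i<S}\lceil37\cdot2^{(S-i)/2}\rceil=O(2^{S/2})$.

The map $F_i$ has weight $\sigma_i\le1/\lambda$. Let $w_i$ be its zero, and let $D=\|v-w_0\|$. Since $F_i(w_{i+1})=\sigma_i(a_{i+1}-w_{i+1})$, monotonicity gives $\langle a_{i+1}-w_{i+1},w_{i+1}-w_i\rangle\ge0$. Together with Lemma 14, this implies
$$
\|a_{i+1}-w_{i+1}\|\le\|a_{i+1}-w_i\|\le\tfrac18\|a_i-w_i\| .
$$
Hence $\|a_i-w_i\|\le8^{-i}D$ and $\|a_{i+1}-a_i\|\le\frac98\,8^{-i}D$.

Since $\sigma_S=1/\lambda$, Lemma 5(a) gives $\|F_S(u)\|\le2\sigma_S8^{-S}D$. Strong monotonicity then gives $\|u-w_S\|\le2\cdot8^{-S}D$. By the triangle inequality,
$$
\|u-a_i\|\le\big(\tfrac97\,8^{-i}+3\cdot8^{-S}\big)D .
$$
Finally, $F_0(u)=F_S(u)-\sum_{i=1}^S\sigma_{i-1}(u-a_i)$. Therefore
$$
\Lambda\|F_0(u)\|\le\big(2\cdot4^{-S}+\tfrac3{14}+3\cdot4^{-S}\big)D\le\tfrac12D,
$$
and Lemma 5(b) applies. ∎

### 5.3. Linear constraints

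For extremal $\beta$, the linear analysis in [23] exploits two tight clusters of eigenvalues. In the nonlinear case, the residual is a small Lipschitz perturbation of twice a projector.

**Lemma 16.** *Under the assumptions of Theorem 9, let $\lambda\le1/(16\nu_0)$, and let $F$ have weight $\sigma$. Put $G=F+\lambda^{-1}(\,\cdot-v)$ and $\alpha=\sigma+1/\lambda$. Starting from $u_0=v$, compute*
$$
u_1=u_0-\frac{G(u_0)}{\alpha+2},\qquad u_2=u_1-\frac{G(u_1)}{\alpha+2},\qquad u_3=u_2-\frac{G(u_2)}\alpha . \tag{11}
$$
*Then $u_3$ is a $\lambda$-step for $F$ from $v$.*

*Proof.* The map $R_g$ is affine, and its linear part $J$ is a self-adjoint involution. Also, $R_f-I=-2\nabla f\circ\operatorname{prox}_f$ is $2\ell$-Lipschitz, and $R_f+I=2\operatorname{prox}_f$ is $(2/m)$-Lipschitz. So, for one of the orthogonal projectors $Q=\frac12(I\mp J)$,
$$
G(u)=(\alpha I+2Q)u+E(u),
$$
where $E$ is $\delta$-Lipschitz with $\delta=2\nu_0\le1/(8\lambda)\le\alpha/8$.

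Write $G_j=G(u_j)$. Then
$$
G_{j+1}=\frac{2}{\alpha+2}(I-Q)G_j+e_j,\qquad \|e_j\|\le\frac{\delta\|G_j\|}{\alpha+2}\qquad(j=0,1),
$$
$$
G_3=-\frac2\alpha QG_2+e_2,\qquad\|e_2\|\le\frac{\delta\|G_2\|}\alpha .
$$
Let $D$ be the distance from $v$ to the zero of $G$. We have $\|G_0\|\le\frac98(\alpha+2)D$ and $\|(I-Q)G_0\|\le\frac98\alpha D$, so $\|G_1\|\le2\alpha D$. Next, $\|G_2\|\le\|G_1\|$ and $\|QG_2\|\le\frac\delta2\|G_1\|$. Consequently
$$
\|G_3\|\le\frac{2\delta}\alpha\|G_1\|\le4\delta D\le\frac D{2\lambda},
$$
and Lemma 5(b) applies. ∎

### 5.4. Choosing the inner step length

The right value of $\lambda$ is unknown, but (6) tells us when a choice has worked. The routine $\mathrm{Step}(v,\Lambda)$ makes the following attempts in order. It returns the first output that is a $\Lambda$-step for $r$ from $v$.

1. For $\lambda=\Lambda/8,\Lambda/16,\dots,1$, run Construction 1 with (11) in place of each $\lambda$-step.
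2. For $\lambda=1,2,\dots,\Lambda/8$, run Construction 1 with the $\lambda$-steps of Lemma 6.
3. Run $\Lambda$ rounds of the iteration in Lemma 6 on $r$.

The first two lists are empty if $\Lambda<8$. Each attempt is a finite sequence of evaluations and linear combinations with prescribed coefficients. It is therefore well defined even when the hypotheses of Proposition 15 or Lemma 16 fail. The loops have fixed depth and each stores $O(1)$ vectors.

**Proposition 17.** *$\mathrm{Step}(v,\Lambda)$ returns a $\Lambda$-step after $O(\min\{\Lambda,\sqrt{\nu\Lambda}\})$ evaluations. Under the assumptions of Theorem 9, it needs only $O(1+\sqrt{\nu_0\Lambda})$.*

*Proof.* Attempts of the three kinds cost $O(\sqrt{\Lambda/\lambda})$, $O(\sqrt{\lambda\Lambda})$ and $O(\Lambda)$. These bounds grow geometrically within each of the first two lists, and meet at $\sqrt\Lambda$. So the total cost up to any attempt is within a constant factor of the bound for that attempt.

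The last attempt always succeeds, which gives $O(\Lambda)$. If $\Lambda<64\nu$, this is also $O(\sqrt{\nu\Lambda})$. Otherwise the second list contains some $\lambda\in[4\nu,8\nu]$, which succeeds by Proposition 15.

The second claim follows from the first if $\nu_0>1/64$ or $\Lambda<32$. In the remaining case $\nu=1$. Let $\lambda$ be the largest power of two not exceeding $\min\{\Lambda/8,1/(16\nu_0)\}$. Then $\lambda\ge4$, so the corresponding attempt in the first list succeeds by Lemma 16 and Proposition 15. Its cost is $O(1+\sqrt{\nu_0\Lambda})$. ∎

## 6. Proof of the Main Results

### 6.1. Regime of sublinear convergence

*Proof of Theorem 7, first part.* Sum the bounds of Proposition 17 over powers of two. There is an absolute constant $C$ such that Process A completes its round $\Lambda$ within the first $C\min\{\Lambda,\sqrt{\nu\Lambda}\}$ evaluations of Algorithm 1. If $k\ge C$, it has therefore completed a round with
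$$
\Lambda\ge\tfrac12\max\{k/C,\ k^2/(C^2\nu)\}.
$$
By Lemma 5(a), the output of that round has residual at most $2\operatorname{dist}(u^{(0)},\operatorname{Fix}T)/\Lambda$. If $k<C$, the bound $\|r(u^{(0)})\|\le2\operatorname{dist}(u^{(0)},\operatorname{Fix}T)$ suffices. ∎

### 6.2. Regime of linear convergence

*Proof of Theorem 7, second part.* In Process B, the residual at $v$ never increases. So (7) and Lemma 5(a) give
$$
\|r(u)\|\le\frac{2\Gamma}\Lambda\|r(v)\| . \tag{12}
$$
A round can thus fail to halve the residual only if $\Lambda<4\Gamma$. There is at most one failed round for each such power of two, and $\Lambda$ stays below $8\Gamma$. At most $\lceil\log_2\epsilon^{-1}\rceil$ successful rounds are needed. By Proposition 17, each successful round costs $O(\min\{\Gamma,\sqrt{\nu\Gamma}\})$, and all failed rounds together obey the same bound. ∎

*Proof of Theorem 8.* Lemma 2 gives (7) with $\Gamma=4\gamma$. Since $\nu_0\gamma=\kappa$, we have $\nu\gamma=\max\{\kappa,\gamma\}$. Finally, $\gamma\le\kappa$ exactly when $m\le\beta\le\ell$. ∎

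*Proof of Theorem 9.* Repeat the count with $\Gamma=4\gamma$, using the second bound of Proposition 17. A successful round costs $O(1+\sqrt{\nu_0\gamma})=O(\sqrt\kappa)$. The failed rounds together cost $O(\log\gamma+\sqrt\kappa)$. ∎

*Proof of Corollary 10.* Fix a power of two $\Lambda\in[16\gamma,32\gamma]$. The proof of Proposition 17 identifies an attempt that succeeds from every $v$ and costs $O(\sqrt\kappa)$. Its coefficients do not depend on $v$, and $r$ is affine. So its output is $u=v+\pi_0(L)r(v)$, for a fixed polynomial $\pi_0$ of degree $O(\sqrt\kappa)$.

It follows that $r(u)=\pi(L)r(v)$, where $\pi(t)=1+(1-t)\pi_0(t)$. Since $\|L\|<1$, the map $r$ is onto, and (12) gives $\|\pi(L)\|\le\frac12$. GMRES does at least as well as the powers of $\pi$. ∎

**Remark 18.** Between rounds, Process B may replace $v$ by any point with a smaller residual, without affecting these proofs. It can therefore safeguard a heuristic such as Anderson acceleration, run alongside it. The linear rates above are kept up to a constant factor.

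## 7. Worst-Case Examples

It remains to prove Theorem 11. Each example is built from an orthonormal sequence $e_0,e_1,\dots$, which is chosen while the method runs. Each new vector is taken orthogonal to all earlier vectors and to all queries made so far. Denote the queries by $u_1,\dots,u_k$.

### 7.1. Equality constraints

*Proof of Theorem 11(a).* Let $P$ be the orthogonal projector onto the closed span of $\{e_{2j}-e_{2j+1}\}_{j\ge0}$. Let $V$ be the closed span of $e_0$ and $\{e_{2j-1}+e_{2j}\}_{j\ge1}$. Set
$$
f(x)=\tfrac m2\|x\|^2+\tfrac{\ell-m}2\|Px\|^2,\qquad g(z)=\iota_V(z)-\sqrt{m\ell}\,\langle e_0,z\rangle .
$$
With $\rho=\rho(\kappa)$, direct substitution gives
$$
x^\star=\sum_{j\ge0}\rho^j(e_{2j}+\rho e_{2j+1})\in V,\qquad
\nabla f(x^\star)=\sqrt{m\ell}\sum_{j\ge0}\rho^j(e_{2j}-\rho e_{2j+1}).
$$
The projection of $\nabla f(x^\star)$ onto $V$ is $\sqrt{m\ell}\,e_0$. So $x^\star$ is optimal, and $u^\star=x^\star-\nabla f(x^\star)\neq0$. The part of $u^\star$ along $e_{2k},e_{2k+1},\dots$ has norm $\rho^k\|u^\star\|$.

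On receiving $u_j$, choose $e_{2j-2}$ and $e_{2j-1}$. The projection of $u_j$ onto $V$ involves only $e_0,\dots,e_{2j-2}$. In turn, $PR_g(u_j)$ involves only $e_0,\dots,e_{2j-1}$. Hence $T(u_j)$ does not depend on later choices. After the method stops, choose $e_{2k},e_{2k+1},\dots$ orthogonal to $\hat u$ as well. Then $\|\hat u-u^\star\|\ge\rho^k\|u^\star\|$. ∎

### 7.2. Projection onto a simplex

We start from a hard quadratic problem and perturb it so that its proximal points are linearly independent. A simplex then reproduces everything the method has seen.

*Proof of Theorem 11(b).* Put $a=\frac{\gamma-1}{\gamma+1}$ and $b=\frac{t-1}{t+1}<a$. Choose $\mu\in\{m,\ell\}$ so that $f_1=\frac\mu2\|\cdot\|^2$ has $R_{f_1}=\tau I$ with $|\tau|=a$.

Define a self-adjoint operator $W$ with $\|W\|\le1$ by $We_j=\frac12(e_{j-1}+e_{j+1})$, where $e_{-1}=0$, and by $W=0$ on the orthogonal complement of the $e_j$. The map
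$$
T_0(u)=bWu+e_0
$$
has the fixed point $u^\star=(1-b\rho/2)^{-1}\sum_j\rho^je_j$, where now $\rho=\rho(t)$.

Choose $e_{j-1}$ on receiving $u_j$. This determines $T_0(u_j)$. After the method stops, choose the remaining $e_j$ orthogonal to $\hat u$ as well. Then
$$
\|u_j-u^\star\|\ge\rho^{j-1}\|u^\star\|,\qquad\|\hat u-u^\star\|\ge\rho^k\|u^\star\| . \tag{13}
$$

*The perturbation.* We may assume that the queries are distinct. Along with $e_{j-1}$, choose one more new unit vector $h_j$, and define
$$
\varphi_j(u)=\eta_j\,\omega\big(\|u-u_j\|^2/\delta_j^2\big)\,\langle h_j,u-u_j\rangle .
$$
Here $\omega$ is smooth, $\omega(0)=1$, and $\omega$ vanishes on $[1,\infty)$. Take $\delta_j>0$ smaller than $\rho^{j-1}\|u^\star\|$ and smaller than the distance from $u_j$ to every earlier query. Take $\eta_j>0$ so small that $\nabla\varphi_j$ is $(a-b)/k$-Lipschitz.

We answer the queries according to $T_1=T_0+\sum_j\nabla\varphi_j$. Later perturbations vanish near $u_j$, so each answer is determined when it is given. All perturbations vanish near $u^\star$, so $T_1(u^\star)=u^\star$, and (13) still holds.

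The map $T_1/\tau$ is a nonexpansive gradient. By Moreau's theorem, $\frac12(I+T_1/\tau)=\operatorname{prox}_{g_1}$ for some closed proper convex $g_1$. Thus $T_1=R_{f_1}R_{g_1}$.

*The simplex.* Let $z_j=\operatorname{prox}_{g_1}(u_j)$ and $z_\star=\operatorname{prox}_{g_1}(u^\star)=\frac12(1+\tau^{-1})u^\star$. Each $z_j$ has a nonzero component along $h_j$, and is orthogonal to $e_k$ and to every $h_i$ with $i>j$. The vector $z_\star$ has a nonzero component along $e_k$. These $k+1$ vectors are therefore linearly independent.

Let $C$ be their convex hull. Choose $c$ so that $\langle c,z\rangle=g_1(z)$ at every vertex $z$ of $C$, and put $g_2=\iota_C+\langle c,\cdot\rangle$. By convexity, $g_2\ge g_1$, with equality at the vertices. So every subgradient of $g_1$ at a vertex is also a subgradient of $g_2$. It follows that $R_{g_2}$ and $R_{g_1}$ agree at $u_1,\dots,u_k$ and at $u^\star$.

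Finally, let $g=\iota_{C+c}$. Then $R_{g_2}=R_g-2c$, and so
$$
R_{f_1}R_{g_2}=\tau R_g-2\tau c=R_fR_g ,
$$
where $f=\frac\mu2\|\cdot-x_0\|^2$ and $(1-\tau)x_0=-2\tau c$. The problem $(f,g)$ gives the same answers as $T_1$ and has the same fixed point. The claim follows from (13). ∎

### 7.3. Sublinear rates

*Proof of Theorem 11(c).* Put $K=k+1$, and note that $\rho(K^2)^k=(1+2/k)^{-k}\ge e^{-2}$.

Suppose first that $\ell\ge1$, so that $\nu=\ell$. Apply part (a) with $\ell'=\min\{\ell,K\}$ and $m'=\ell'/K^2$. Then $\kappa'=K^2$ and $\gamma'=K^2/\ell'$. Lemma 2 gives
$$
\|r(\hat u)\|\ge\frac{\|\hat u-u^\star\|}{4\gamma'}\ge\frac{\min\{\nu,K\}}{4e^2K^2}\,\|u^\star\| .
$$

If $\ell<1$, then $\nu=1$. Take $f=0$ and $R_g=T_0$, the map of Section 7.2 with $t=K^2$. Such a $g$ exists by Moreau's theorem. By (13),
$$
\|r(\hat u)\|\ge(1-b)\|\hat u-u^\star\|\ge\frac{2}{e^2(K^2+1)}\,\|u^\star\| .
$$

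The strongly convex case follows from the smooth case with $\ell=1/m$, because (9) exchanges the two properties without changing $T$. ∎
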